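\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{A Short Proof of the Approximation Guarantee for\\
Collaborative Video Caching in Small-Cell Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the Collaborative Caching Algorithm (CCA) of Mahboob, Kar and
Chakareski. It places videos in $N$ base station caches that see a common
popularity profile, reach one another with delay $d>0$, and reach a remote
server with delay $D>d$. Their main theorem says that CCA attains a
$1-O(\epsilon)$ fraction of the optimal delay saving, where $\epsilon$ is the
largest video size divided by the smallest cache size. We give a short,
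self-contained proof with the explicit factor $1-(N+D/d+2)\epsilon$. As in the
original, the video and cache sizes are arbitrary, with no cache larger than
the catalog. One supporting-line inequality replaces the original exchange
arguments, and it also gives exact optimality for unit videos and integer
capacities. We show that the constant has to grow with $N$, so the
$N$-independent constant derived in the original appendix is incorrect. For
$\epsilon<1/2$, a variant of CCA that reserves a little space and rounds up
attains the factor $1-2\epsilon$ for all $N$, $d$ and $D$.
\end{abstract}

\section{Introduction}
A video starts sooner when it is stored near its viewer. In a dense cellular
deployment each small-cell base station (SBS) has little storage, but it can
reach its neighbors much faster than it can reach a remote server. The
operator must then decide whether a unit of space should hold one more copy of
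a popular video or the first copy of a less popular one.

Mahboob, Kar and Chakareski \cite{MKC} make this decision with the three-phase
\textit{Collaborative Caching Algorithm (CCA)}. It fills every cache greedily,
trades duplicates for uncached videos while a ratio test holds, and rounds the
result. Their main theorem \cite[Theorem 2]{MKC} states that the output is
feasible and has at least $1-O(\epsilon)$ times the optimal value, where
$\epsilon$ is the worst video-to-cache size ratio. The proof begins with a
four-case exchange argument for unit sizes, after perturbing ties. It then
outlines a fractional version of the same cases, and ends with a
cache-by-cache estimate of the rounding loss.

In this paper we prove the theorem, for the same model and algorithm, from two
observations. First, at the fractional solution the objective has a linear
upper bound whose weights are nonincreasing along the greedy order and equal
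on all traded videos. Greedy filling maximizes this bound and trading does not
change it, so the fractional solution is optimal. Second, rounding harms at
most $N+2$ videos. With one possible exception, each of them lies about a
cache length or more down the greedy order, and therefore carries at most
about an $\epsilon$ fraction of the total value. This gives the factor
$1-(N+D/d+2)\epsilon$ for $N$ caches, local delay $d$ and remote delay $D$.
The constant does not depend on the number of videos, their sizes and
popularities, or the capacities.

The statement in \cite{MKC} leaves the constant unspecified, but its appendix
arrives at $2(D/d+1)$. Our bound implies that value when $N\le D/d$. It cannot
be proved for all $N$, because it is false: there are instances with $D=2d$
and $\epsilon\to0$ on which CCA loses half of the optimum. A guarantee that is
uniform in $N$ thus needs a change to the algorithm. We give a small change
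that achieves $1-2\epsilon$ whenever $\epsilon<1/2$.

\section{Related Work}
Replication among caches with local, remote and server access costs goes back
at least to Leff, Wolf and Yu \cite{LWY}. For unit-size objects, Korupolu,
Plaxton and Rajaraman \cite{KPR} solve a more general hierarchical problem
exactly by minimum-cost flow. Borst, Gupta and Walid \cite{BGW} reduce
fractional placement in a symmetric cluster to a knapsack-type problem that
values the first copy of an item above further copies. We use the same view of
the objective, with unequal capacities.

The model, the algorithm and the statements of Theorems~\ref{th:unit}
and~\ref{th:main}, apart from our constant, are due to \cite{MKC}. So are the
list of places where rounding can lose a video and the use of the ratio test
to control the partly replaced video. CCA is also the subject of the thesis
\cite{Thesis}. Our comparison is with the proof in \cite{MKC}, of which we
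know no earlier simplification.

The tools are classical: the greedy rule for the fractional knapsack
\cite{Dantzig}, and supporting lines as a certificate of optimality for a
concave function \cite{Rock}. Our variant of CCA uses Next Fit packing
\cite{Johnson} and the familiar idea of rounding with a small additive
overflow, as in \cite{ST}. What we add is the choice of weights, the way the
rounding loss is charged, and the corrected dependence on $N$. No result of
\cite{MKC} is used in the proofs.

\section{Model and Formulation}
Cache $i=1,\dots,N$ has capacity $C_i>0$. Video $k=1,\dots,K$ has size
$s_k>0$, popularity $\pi_k\ge0$ at every SBS, and density $w_k=\pi_k/s_k$.
We number the videos so that $w_1\ge\dots\ge w_K$, with ties in any order, and
write
\[
P_k=\sum_{j\le k}s_j,\quad \sigma=\max_k s_k,\quad C=\min_i C_i,\quad
\epsilon=\frac{\sigma}{C}.
\]
We assume $C_i\le P_K$ for all $i$, as does the definition of Phase~I in
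\cite[Section IV-B]{MKC}.

A request has delay $0$ if its own SBS holds the video, $d$ if only another
SBS does, and $D$ otherwise, where $0<d<D$. Let $x_{i,k}\in\{0,1\}$ indicate
that cache $i$ holds video $k$. The \textit{Collaborative Caching Problem
(CCP)} is to maximize the delay saved,
\begin{equation}
\sum_k\pi_k\Big[d\sum_i x_{i,k}+N(D-d)\max_i x_{i,k}\Big],
\label{eq:obj}
\end{equation}
subject to $\sum_k s_kx_{i,k}\le C_i$ for every $i$. We call its optimal value
$\OPT$.

A \textit{fractional placement} stores an amount $z_{i,k}\in[0,s_k]$ of video
$k$ in cache $i$, with $\sum_k z_{i,k}\le C_i$. A copy is \textit{incomplete}
if $0<z_{i,k}<s_k$. In terms of the totals $y_k=\sum_i z_{i,k}$, the value of
the placement is $F(y)=\sum_k f_k(y_k)$, where
\[
f_k(t)=w_k\big[d\,t+N(D-d)\min(t,s_k)\big].
\]
This equals (\ref{eq:obj}) when $z_{i,k}=s_kx_{i,k}$. Put
\[
A=d+N(D-d).
\]
Then $f_k(0)=0$, and $f_k$ has slope $Aw_k$ below $s_k$ and slope $dw_k$ above
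$s_k$. In particular it is concave and nondecreasing. Also
\begin{equation}
f_k(Nt)\ge NDw_kt\qquad(0\le t\le s_k),
\label{eq:all}
\end{equation}
with equality at $t=s_k$.

\section{Algorithm and Analysis}
Algorithm~\ref{algo:cca} restates CCA \cite[Algorithm 2]{MKC}. At any time,
$S_{>1}$, $S_1$ and $S_0$ are the sets of videos with $y_k>s_k$, $y_k=s_k$ and
$y_k<s_k$, respectively. We write $k_1=\max S_{>1}$ and $k_2=\min S_0$ when
these exist.

\begin{algorithm}[t]
\textbf{\underline{Phase I (Greedy Filling)}:}\\
Load videos $1,2,\dots$ into each cache until it is full, cutting the last one
if necessary.\\
\textbf{\underline{Phase II (Compare and Replace)}:}\\
\While{$k_1$ and $k_2$ exist and $Aw_{k_2}>dw_{k_1}$}{
Overwrite an amount $\min\{y_{k_1}-s_{k_1},\,s_{k_2}-y_{k_2}\}$ of video
$k_1$, taken from any caches, with video $k_2$.}
\textbf{\underline{Phase III (Rounding)}:}\\
Freeze the sets $S_{>1},S_1,S_0$.\\
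Delete all incomplete copies of videos in $S_{>1}\cup S_0$.\\
Empty the space $c_i$ that videos of $S_1$ occupy in each cache $i$, and let
$R=\{i:c_i>0\}$.\\
\For{$k\in S_1$ in increasing order}{
Let $i$ be the first cache in $R$.\\
\eIf{$c_i>s_k$}{Store $k$ in cache $i$ and subtract $s_k$ from $c_i$.}
{Discard $k$ and remove $i$ from $R$.}}
\caption{CCA \cite{MKC}}
\label{algo:cca}
\end{algorithm}

After Phase~I, the ratio $y_k/s_k$ is nonincreasing in $k$, and $y_{k+1}>0$
implies $y_k\ge s_k$. Hence $S_{>1},S_1,S_0$ are consecutive, possibly empty,
intervals of indices, and no video after $k_2$ is stored. A replacement
preserves these two properties, keeps every cache full, and moves $k_1$ or
$k_2$ (or both) into $S_1$. So $k_1$ can only decrease and $k_2$ can only
increase.

Call a video \textit{touched} if it takes part in a replacement. If there are
replacements, let the last one overwrite video $p$ with video $q$. From now
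on, $y$, $k_1$, $k_2$ and the three sets refer to the end of Phase~II. All
touched videos lie in $[p,q]$, no video after $q$ is stored, and
\begin{equation}
k_1\le p<q\le k_2,\quad dw_p<Aw_q,\quad Aw_{k_2}\le dw_{k_1}.
\label{eq:stop}
\end{equation}
The last two inequalities say that the last replacement passed the test and
that the loop has stopped. Here and below, a term or comparison is omitted if
its index does not exist.

The analysis rests on the following fact. All proofs are in the Appendix.

\begin{lemma}
\label{lem:frac}
The placement at the end of Phase~II maximizes $F$ over all fractional
placements.
\end{lemma}

\subsection{Collaborative Caching for Unit Video Sizes}
With unit videos and integer capacities, each replacement can overwrite one
whole copy, and no rounding is needed. This is Algorithm~1 of \cite{MKC}, and
its optimality is a special case of Lemma~\ref{lem:frac}.

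\begin{theorem}
\label{th:unit}
Suppose that every $s_k$ is $1$ and every $C_i$ is an integer. Then Phases I
and II, with each replacement overwriting one whole copy, solve CCP exactly.
\end{theorem}

\subsection{Collaborative Caching for Arbitrary Video Sizes}
The main theorem holds however ties are broken, the caches are ordered, and
the overwritten space is chosen.

\begin{theorem}
\label{th:main}
Every run of Algorithm~\ref{algo:cca} returns a feasible solution of CCP with
value at least
\[
\Big(1-\Big(N+\frac Dd+2\Big)\epsilon\Big)\,\OPT .
\]
\end{theorem}

Neither $N$ nor $D/d$ can be removed from the constant.

\begin{proposition}
\label{prop:lower}
For every integer $m\ge2$ there are instances with $\epsilon\le1/m$ in which
\begin{enumerate}
\item[(a)] $N=4m$, $D=2d$, and every run of Algorithm~\ref{algo:cca} has value
at most $\OPT/2$;
\item[(b)] $N=2$, $D=(m+1)d$, and some run of Algorithm~\ref{algo:cca} has
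value at most $\OPT/2$.
\end{enumerate}
\end{proposition}

For $m>12$, part (a) contradicts the factor $1-2(D/d+1)\epsilon$ obtained in
the appendix of \cite{MKC}. The per-cache decomposition used there credits the
saving $D-d$ only to the caches that hold a video, whereas (\ref{eq:obj})
credits it to all $N$. As a result, losing the only copy of video $k$ is
charged at most $D\pi_k$, although it costs $A\pi_k$.

\subsection{A Guarantee Independent of the Network}
The loss in Proposition~\ref{prop:lower} comes from rounding down. For
$\epsilon<1/2$, define \textit{CCA with reserve} as follows.
\begin{enumerate}
\item Run Phases I and II with capacities $C_i-2\sigma$. Freeze the three sets
and $k_2$, and restore the capacities $C_i$.
\item Complete every incomplete copy of a video in $S_{>1}$, and remove all
videos outside $S_{>1}$.
\item Insert one whole copy of each video of $S_1\cup\{k_2\}$. Start at
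cache~$1$, and whenever the current video does not fit, move on to the next
cache and try it there.
\end{enumerate}
Like Phase~III, the insertion takes one pass over the caches and the videos.

\begin{theorem}
\label{th:reserve}
If $\epsilon<1/2$, then CCA with reserve returns a feasible solution of CCP
with value at least $(1-2\epsilon)\OPT$.
\end{theorem}

\section{Conclusion}
The first two phases of CCA are optimal because one linear bound on the
objective is maximized by the first phase and left unchanged by the second.
This fact and a count of the videos harmed by rounding prove the
$1-O(\epsilon)$ guarantee of \cite{MKC}, with constant $N+D/d+2$. The
dependence on $N$ and $D/d$ is caused by the rounding rule. For
$\epsilon<1/2$ it disappears when each cache reserves room for two videos and
rounds up.

\appendices

\section{Proof of Lemma~\ref{lem:frac} and Theorem~\ref{th:unit}}
By (\ref{eq:stop}) and the ordering of the densities,
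\[
\lambda:=\max\{0,\,dw_p,\,Aw_{k_2}\}\ \le\ \min\{Aw_q,\,dw_{k_1}\}.
\]
Let $a_k$ be the point of $[dw_k,Aw_k]$ nearest to $\lambda$:
\[
a_k=\min\{Aw_k,\max\{\lambda,dw_k\}\}.
\]
Then $a_1\ge\dots\ge a_K\ge0$. The bounds on $\lambda$ give $a_k=dw_k$ for
$k\le k_1$, $a_k=\lambda$ for $p\le k\le q$, and $a_k=Aw_k$ for $k\ge k_2$.
So $a_k$ is the slope of $f_k$ at $y_k$ when $y_k\ne s_k$, and it lies between
the two one-sided slopes when $y_k=s_k$.

Let $y^I$ be the totals after Phase~I, and let $y'$ be the totals of any
fractional placement. Then
\[
F(y')-F(y)\le\sum_k a_k(y'_k-y_k)=\sum_k a_k(y'_k-y^I_k)\le0 .
\]
The first step is concavity. The second holds because Phase~II only moves
space between touched videos, all of which have weight $\lambda$. The third
holds because Phase~I gives the space of each cache $i$ to the largest weights
first, and so maximizes $\sum_k a_kz_{i,k}$. This proves
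Lemma~\ref{lem:frac}.

Under the hypotheses of Theorem~\ref{th:unit} the placement stays integral, so
it is also optimal for CCP. \done

\section{Proof of Theorem~\ref{th:main}}
Phase~III never runs out of caches. Indeed, the total size of the unprocessed
videos of $S_1$ starts equal to $\sum_{i\in R}c_i$, and each step lowers the
former by at least as much as the latter. The output is feasible, since only
whole copies remain and only emptied space is refilled.

Let $V=F(y)$, so that $V\ge\OPT$ by Lemma~\ref{lem:frac}. We may assume
$(N+2)\epsilon\le1$, as the claimed bound is otherwise trivial. By
(\ref{eq:all}), every video satisfies
\begin{equation}
f_k(y_k)\le f_k(Ns_k)\le NDw_k\sigma .
\label{eq:one}
\end{equation}
Call video $k$ \textit{late} if $P_k\ge C-\sigma$. For a late $k$, storing the
first $C-\sigma$ units of the catalog in every cache has value at least
$NDw_k(C-\sigma)$, again by (\ref{eq:all}). By Lemma~\ref{lem:frac} this is at
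most $V$, and therefore
\begin{equation}
f_k(y_k)\le\frac{\epsilon}{1-\epsilon}\,V\qquad\text{for every late }k.
\label{eq:late}
\end{equation}

Whenever Phase~III lowers the total of a video $k$, we write off its entire
value $f_k(y_k)$. This can happen to the following videos.

\noindent\textit{Group A: an untouched $k\in S_{>1}$ with an incomplete copy
in a cache $i$.} Phase~I cut $k$ in this cache, so $P_k>C_i$ and $k$ is late.
None of the videos $1,\dots,k$ is touched, because $k\le k_1\le p$. Hence
cache $i$ holds nothing from $S_1$ and never belongs to $R$.

\noindent\textit{Group B: a video $k\in S_1$ discarded at a cache $i$.} At
that moment, $C_i$ is made up of the space that Phase~II left to $S_{>1}$, the
earlier videos of $S_1$ stored in $i$, a remainder $c_i\le s_k$, and the space
that Phase~II left to $k_2$. The first three parts total at most $P_k$, and
the fourth is at most $\sigma$. So $k$ is late. Cache $i$ then leaves $R$.

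\noindent\textit{Group C: the video $k_2$.} After Phase~II every cache is full
and holds nothing after $k_2$, so $k_2$ is late.

\noindent\textit{Group D: a touched video in $S_{>1}$.} By (\ref{eq:stop})
this can only be $p$. Every stored unit is worth at least $dw_p$: for $j\le p$
we have $f_j(y_j)\ge dw_jy_j\ge dw_py_j$, and for $p<j\le q$ we have
$f_j(y_j)=Aw_jy_j\ge Aw_qy_j\ge dw_py_j$. The caches are full, so
$V\ge dw_pNC$. Now (\ref{eq:one}) gives $f_p(y_p)\le(D/d)\epsilon V$.

Groups A and B together contain at most one video per cache. So Groups A--C
contain at most $N+1$ videos, all of them late. By (\ref{eq:late}), the total
loss is at most
\[
\Big(\frac{N+1}{1-\epsilon}+\frac Dd\Big)\epsilon V
\le\Big(N+2+\frac Dd\Big)\epsilon V,
\]
where we used $(N+2)\epsilon\le1$. Since $V\ge\OPT$ and the output has
nonnegative value, the theorem follows. \done

\section{Proof of Proposition~\ref{prop:lower}}
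(a) Take $N=4m$ caches of capacity $m+\frac12$ and $3m$ videos of size and
popularity $1$. With $D=2d$ we have $A=(4m+1)d$. Phase~I puts videos
$1,\dots,m$ and half of video $m+1$ in every cache. All densities are equal,
so Phase~II continues until the $2m$ units held by video $m+1$ are shared
equally among videos $m+1,\dots,3m$. These videos form $S_1$, and every $c_i$
is $\frac12$. Phase~III discards all of them, leaving the value $mND=8m^2d$.

Starting from this output, replace video $m$ in $2m$ of the caches by the $2m$
discarded videos, one in each. This is feasible and gains $2m(A-d)=8m^2d$.
Hence $\OPT\ge16m^2d$.

(b) Take two caches of capacity $m$. With $D=(m+1)d$ we have $A=(2m+1)d$.
Video~$1$ has size $1$ and density $2m$. There are also $4m-3$ small videos of
size $\frac12$ and density $1$. Phase~I puts video~$1$ and the first $2m-2$
small videos in both caches. Phase~II overwrites the $2m-2$ small duplicates,
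after which one small video is still missing. Since $A>2md$, it next
overwrites half a unit of video~$1$, and it may take a quarter from each
cache. Phase~III then deletes both copies of video~$1$, leaving a value of at
most $L=(2m-\frac32)A$. One copy of every video fits in the two caches, so
$\OPT\ge L+2mA>2L$. \done

\section{Proof of Theorem~\ref{th:reserve}}
After step~1, each cache has at most one incomplete copy of a video in
$S_{>1}$. To see this, recall that the videos before $k_1$ are untouched. If
Phase~I ended in that cache at a video before $k_1$, only that video can be
incomplete, and otherwise only $k_1$ can. So step~2 adds at most $\sigma$ to
each cache and respects the capacities. Completing $k_2$ adds at most $\sigma$
more. The total volume to be stored is therefore at most
\[
\sum_i(C_i-2\sigma)+N\sigma+\sigma=\sum_iC_i-(N-1)\sigma .
\]
If step~3 ran out of caches, each cache $i<N$ would hold more than
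$C_i-\sigma$, and the content of cache $N$ together with the current video
would exceed $C_N$. This contradicts the bound on the volume, so the output is
feasible.

No video ends with a smaller total than it had after step~1, so the output has
value at least $F(y)$. Let $y^*$ be the totals of an optimal solution of CCP.
Scaling that solution by $1-2\epsilon$ gives a fractional placement for the
reduced capacities, because $\epsilon C_i\ge\sigma$. Lemma~\ref{lem:frac} for
those capacities, concavity and $F(0)=0$ give
\[
F(y)\ge F\big((1-2\epsilon)y^*\big)\ge(1-2\epsilon)\OPT,
\]
as claimed. \done

\end{document}
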